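\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\UVU}{\mathsf{UVU}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\eqd}{\overset{D}{=}}

\title{Value-Function Uncertainties from Randomized Priors\\ Are Valid for Any Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles with randomized prior functions, and their single-model relative, universal
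value-function uncertainties (UVU), are used to judge how wrong a learned value function may be.
Their usual justification requires a linear model or an infinitely wide network, together with a
Gaussian prior. We show that neither is needed. Suppose the true value function is drawn from the
prior, which may be arbitrary. Then for any architecture, width and training time, a true value
falls outside the range of $M$ ensemble members with probability at most $2/(M+1)$, the rate of
exact posterior samples. The error of the ensemble mean is dominated in convex order by the
ensemble's spread, jointly over all states and policies. The infinite-width identity between UVU
and ensemble variance is the equality case of a universal chain: squared error
$\le\frac12$ UVU $\le$ variance $\le$ UVU. We assume nothing about data coverage, Bellman
completeness or the convergence of temporal difference learning. In deterministic environments
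the results apply to standard training. In stochastic environments standard training can fail, and
they hold once each transition supplies each member with a single, randomly rounded target. The
guarantees extend to overdispersed priors and to a fixed unknown environment, and we characterize
exactly which rank distributions can occur.
\end{abstract}

\section{Introduction}

Exploration, offline learning and safe decision-making all require an agent to know when its value
estimates are unreliable. A standard tool is an ensemble in which each member adds a trainable
network to a frozen random prior function \citep{osband2018}. Universal value-function
uncertainties (UVU) \citep{zanger2025} replace the ensemble by one model. They manufacture rewards
whose value function is a known random network and measure how badly temporal difference (TD)
learning recovers it.

The theory of these methods is largely linear. Randomized priors produce posterior samples in
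linear-Gaussian regression \citep{osband2018}, and suitable variants do so in the neural tangent
kernel (NTK) limit \citep{he2020,zanger2026}. In that limit, and provided TD learning converges,
\citet{zanger2025} show that half the expected squared UVU error equals the ensemble variance. They
leave finite width and feature learning open. Behind this lies a more basic question, since two
uncertainty estimates may agree and both be too small. A finite network trained off-policy can learn
poor features, stall or diverge, and all members share the same data and the same inductive bias.
What prevents them from agreeing on a wrong answer?

We show that a symmetry prevents it. A member with prior function $p$ solves the UVU task whose
planted value function is $Q-p$, where $Q$ is the truth. Exchanging $Q$ and $p$ negates this task,
and ordinary training commutes with negation. The learner therefore cannot tell which of the two is
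real. This fact alone yields three results.
\begin{enumerate}
\item \emph{Validity.} Rank intervals from the ensemble contain the true value at guaranteed rates,
for every learner and every prior that masks the law of the truth (Theorem~\ref{thm:rank}). The
possible rank distributions are characterized exactly (Theorem~\ref{thm:converse}).
\item \emph{Spread dominates error.} The ensemble's spread bounds the true error of its mean under
every convex loss, and UVU determines the ensemble variance up to a factor of two at every width
(Theorem~\ref{thm:spread}, Corollary~\ref{crl:uvu}).
\item \emph{Stochastic environments.} Shared transition noise breaks the symmetry, and both methods
can then report zero uncertainty about a wrong value. Rounding TD targets to one bit restores the
symmetry exactly, even when all members share one dataset
(Propositions~\ref{prp:mirror} and~\ref{prp:fail}).
\end{enumerate}
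As an application, we obtain an exploration guarantee for randomized priors with an arbitrary
regression learner (Section~\ref{sec:explore}).

\section{Preliminaries}\label{sec:prelim}

We work with universal value functions in a Markov decision process (MDP) with discount
$\gamma\in[0,1)$. An input $x=(s,a,z)$ consists of a state, an action and the code $z$ of a policy.
Its successor $x'=(s',a',z)$ has law $P(\cdot|x)$, with $a'$ drawn from that policy. A \emph{reward
model} specifies the law of the reward $R$ given $(x,x')$. Its value function satisfies
\begin{equation}\label{eq:bellman}
  \E[R\mid x]=Q(x)-\gamma PQ(x),\qquad Pf(x)=\E[f(x')\mid x].
\end{equation}
All value functions, priors and network outputs lie in a separable Banach space $\FF$ of bounded
measurable functions with the supremum norm $\|\cdot\|$. Continuous functions on a compact set of
inputs are an example. All spaces are standard Borel and all maps are measurable. We write $\ell$
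for a continuous linear functional on $\FF$, such as one value, an advantage, or the difference
between the returns of two policies. The convex order $X\cx Y$ means $\E\psi(X)\le\E\psi(Y)$ for all
continuous convex $\psi$. The standard normal distribution function is $\Phi$.

\subsection{Planted Rewards and Randomized Priors}

For $g\in\FF$, the \emph{planted reward}
\[
  r_g(x,x')=g(x)-\gamma g(x')
\]
has value function $g$, whatever the dynamics. An ensemble member is $\hat Q=p+u$, where $p$ is
drawn from a prior $\Pi$ on $\FF$ and frozen, and $u$ is trained. Its TD error is
\[
  R+\gamma\hat Q(x')-\hat Q(x)=\bigl(R-r_p(x,x')\bigr)+\gamma u(x')-u(x).
\]
Thus $u$ is trained on the reward $R-r_p$, as \citet{wahab2026} also observe, and this reward has
value function $Q-p$. We define the \emph{UVU error} as $\epsilon=\hat g-g$, where $g\sim\Pi$ and
$\hat g$ is a member trained with $r_g$ in place of $R$. Unlike the true error $\hat Q-Q$, it is
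observable.

\subsection{The Kernel Limit}

On transitions $\mathcal X\to\mathcal X'$, an infinitely wide network with initial function $p$ and
NTK $\Theta$ converges, when TD learning is stable, to
\[
  p+\Theta_{\cdot\mathcal X}\,(\Theta_{\mathcal X\mathcal X}-\gamma\Theta_{\mathcal X'\mathcal X})^{-1}(R-r_p)
\]
\citep{zanger2025}. This is a member whose prior is Gaussian and whose trained part is linear in
$R-r_p$. In this case our $\epsilon$ is the error analyzed by \citet{zanger2025}.

\section{Ensembles with Arbitrary Learners}\label{sec:setting}

Fix the dynamics and the training inputs $x_1,\dots,x_N$. Both are arbitrary. The reward model may
be random, and $\nu$ denotes the law of $Q$ given the dynamics and inputs. A point mass $\nu=\delta_Q$
describes a fixed unknown MDP. The \emph{world} $w$ consists of the reward model and the dataset
$(x_t,R_t,x_t')_{t\le N}$. Members $\hat Q_1,\dots,\hat Q_M$ share this dataset. Each draws its own
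prior function $p$ and training seed $\xi$, independently of each other and of $w$. We consider two
protocols.

\paragraph{Protocol D (deterministic environments).}
The successors are fixed and $R_t=r_Q(x_t,x_t')$ for all $t$. The learner receives the vector
$y=(R_t-r_p(x_t,x'_t))_{t\le N}$ and returns $u=A(y,\xi)\in\FF$. The map $A$ may depend on all inputs
and successors in any way, so replay and target networks are allowed. Stochastic policies are
included by averaging over $a'$ in the definition of $r_g$.

\paragraph{Protocol S (stochastic environments).}
Given the reward model, the pairs $(R_t,x_t')$ are independent draws at the inputs $x_t$. At step
$t$ the learner names a bootstrap function $f_t=B_t(b_{<t},\xi)\in\FF$, such as its clipped target
network. The usual TD target
\begin{equation}\label{eq:target}
  y_t(f_t)=R_t-r_p(x_t,x_t')+\gamma f_t(x_t')
\end{equation}
is replaced by $c\,b_t$, where $b_t\in\{-1,1\}$ is drawn with mean $y_t(f_t)/c$ using a fresh private
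coin. The learner sees the inputs and the bits, may replay them freely, and returns $u=A(b,\xi)$. We
assume $\|p\|\le G$, $\|f_t\|\le G'$ and $|R_t|\le R_{\max}$, where $R_{\max}\ge2G$ so that planted
rewards are admissible. The targets are then bounded by $Y=R_{\max}+2G+G'$, and we take $c\ge3Y$.
The rounded target is unbiased and has variance at most $c^2$.

\begin{dfn}
A learner is \emph{sign-symmetric} if there is a measure-preserving map $\xi\mapsto\xi^*$ with
$A(-y,\xi^*)=-A(y,\xi)$ for all $y$ and, in Protocol S, $B_t(-b_{<t},\xi^*)=-B_t(b_{<t},\xi)$.
\end{dfn}

\begin{lem}\label{lem:symmetric}
A network whose linear output layer is initialized symmetrically about zero, independently of the
other layers, is sign-symmetric when trained by SGD or Adam on an even loss of the TD error.
Momentum, weight decay, symmetric clipping and target networks are allowed. Any other learner becomes
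sign-symmetric when its labels and all its outputs are multiplied by one random sign.
\end{lem}

From now on all learners are sign-symmetric. This is our only assumption on training. Some relation
between prior and truth is unavoidable, since without data a member is just a prior draw.

\begin{dfn}
The prior $\Pi$ \emph{masks} $\nu$ at level $\lambda\in(0,1]$ if $\Pi\ge\lambda\,(\nu*\rho)$ as
measures, for some probability measure $\rho$ on $\FF$ that is invariant under $f\mapsto-f$.
\end{dfn}

That is, with probability $\lambda$ a prior draw is a copy of the truth plus independent symmetric
noise. The algorithm does not need to know $\nu$ or $\rho$.

\begin{lem}\label{lem:mask}
Masking holds at level $1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\Pi=\nu$;
\item[(b)] $p$ is a sum of $m$ i.i.d.\ symmetric random functions, such as the units of a two-layer
network, and $Q$ is a sum of $m'\le m$ such functions;
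\item[(c)] both laws are centered Gaussian and the covariance of $p$ dominates that of $Q$.
\end{enumerate}
If $\Pi$ is centered Gaussian with reproducing kernel Hilbert space $\HH$, it masks $\delta_Q$ at level
$2\Phi(-\|Q\|_\HH)$ for every $Q\in\HH$. Replacing $p$ by zero when $\|p\|>G$ lowers this level by at
most $2\Prob(\|p\|>G)$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:basic}.

\subsection{An Example: The Truth Enters a Tournament}

Take Protocol D, a deterministic learner and $\Pi=\nu$, so that $q_0=Q$ and
$q_1=p_1,\dots,q_M=p_M$ are i.i.d. Fix an input $x$. Say that $i$ \emph{beats} $j$ if a member with
prior function $q_j$ would underestimate the value at $x$ were $q_i$ the truth. The error of that
member is $A(r_{q_i-q_j})-(q_i-q_j)$, which changes sign when $i$ and $j$ are exchanged. So two
players cannot beat each other, and at most one player beats everybody. The whole ensemble lies
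below the truth exactly when that player is $0$. By exchangeability, this has probability at most
$1/(M+1)$.

The quality of the learner affects only the width of the interval, and here nonlinearity can help
greatly. Let $\gamma=0$, let $\Pi=\nu$ be uniform on the $2d$ functions $x\mapsto\pm x_k$ on
$\{-1,1\}^d$, and draw $N$ inputs uniformly. For a fixed linear map $A$, the ensemble mean lies in an
$N$-dimensional subspace, so its mean squared error is at least $1-N/d$. Now let the learner return
the difference of two prior functions that fits its labels, or zero if this difference is not
unique. Two distinct linear functions agree on at most half the cube. Hence all members are exact
with probability at least $1-(2d)^42^{-N}$. Valid intervals collapse after $O(\log d)$ samples here,
while the kernel limit needs $\Omega(d)$.

\section{How Wrong Can a Confident Ensemble Be?}\label{sec:theory}

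Unless stated otherwise, the results of this section hold in both protocols. They rest on a coupling
that lets the private randomness of a member play the role of a second world.

\begin{prp}[Mirror coupling]\label{prp:mirror}
Let $\Pi$ mask $\nu$ at level $1$. There are independent, identically distributed worlds $w,\tilde w$
and a random function $e\in\FF$ such that
\[
  (w,e)\eqd(w,\hat Q-Q)\qquad\text{and}\qquad(w,\tilde w,e)\eqd(\tilde w,w,-e).
\]
\end{prp}

The proof is in Appendix~\ref{app:mirror}. The difficulty lies in Protocol S, where the truth comes
with transition noise that all members share and a prior draw has none. We give the prior draw a
fictitious dataset and show that the rounding noise can absorb it exactly.

The position of the truth within the ensemble is described by
\[
  F=\Prob\bigl(\ell(\hat Q)>\ell(Q)\mid w\bigr)+\tfrac12\Prob\bigl(\ell(\hat Q)=\ell(Q)\mid w\bigr).
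\]
For exact samples from a continuous posterior, $F$ has the law of a uniform variable $U$ on $[0,1]$.
An overconfident ensemble pushes $F$ towards $0$ and $1$.

\begin{thm}[Validity]\label{thm:rank}
Let $\Pi$ mask $\nu$ at level $\lambda$. Then $\lambda F_0\le F\le1-\lambda+\lambda F_0$ for some
$F_0\cx U$. In particular $F\cx U$ when $\lambda=1$. Moreover,
$\Prob(F\le\alpha)\le2\alpha/\lambda$ for $\alpha\ge0$, and
\begin{equation}\label{eq:range}
  \Prob\Bigl(\ell(Q)>\max_{j\le M}\ell(\hat Q_j)\Bigr)\le\frac{1-(1-\lambda)^{M+1}}{\lambda(M+1)} .
\end{equation}
For a fixed MDP the right side improves to $(1-\lambda/2)^M$ in Protocol D, and also in Protocol S if
the members use independent datasets.
\end{thm}

The proof is in Appendix~\ref{app:rank}. Replacing $\ell$ by $-\ell$ bounds the other tail. At level
$1$, the range of the ensemble therefore misses the truth with probability at most $2/(M+1)$, exactly
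the rate of posterior samples. For a Gaussian prior and any fixed deterministic MDP, it misses with
probability at most $2\Phi(\|Q\|_\HH)^M$. The latter holds conditionally on the dataset, however it
was collected, provided the members are drawn independently of it.

We turn from ranks to magnitudes. Let $\bar Q=Q+\E[\hat Q-Q\mid w]$ be the mean of an infinite
ensemble. It depends only on the dataset. Define its squared error and the ensemble variance by
\[
  \Err=\E\Bigl[\E\bigl[\ell(\hat Q-Q)\mid w\bigr]^2\Bigr],\qquad
  \Var=\E\Bigl[\mathbb V\bigl[\ell(\hat Q)\mid w\bigr]\Bigr].
\]

\begin{thm}[Spread dominates error]\label{thm:spread}
If $\Pi$ masks $\nu$ at level $1$ and $\E\|\hat Q-Q\|<\infty$, then, as random functions,
\[
  Q-\bar Q\ \cx\ \hat Q-\bar Q .
\]
If $\Pi$ masks $\nu$ at level $\lambda$ and $\E\,\ell(\hat Q-Q)^2<\infty$, then
$\Err\le(2/\lambda-1)\Var$.
\end{thm}

The proof is in Appendix~\ref{app:spread}. The comparison covers all policies at once. For example,
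let $x_z$ be the initial input of policy $z$ and put $\psi(f)=\sup_{z,z'}\{f(x_z)-f(x_{z'})\}$. A
policy maximizing $\bar Q(x_z)$ has regret at most $\psi(Q-\bar Q)$. Its expected regret is thus at
most $\E\psi(\hat Q-\bar Q)$, which involves only the ensemble.

\begin{crl}[UVU at any width]\label{crl:uvu}
Let $\Pi=\nu$. Then $\epsilon\eqd\hat Q-Q$. If $\UVU=\E\,\ell(\epsilon)^2$ is finite, then
$\UVU=\Err+\Var$ and
\begin{equation}\label{eq:chain}
  \Err\ \le\ \tfrac12\UVU\ \le\ \Var\ \le\ \UVU .
\end{equation}
In Protocol D the first two inequalities are equalities if $\ell(u)$ is almost surely a fixed linear
function of the labels $y$. For centered Gaussian priors they are equalities only in this case.
\end{crl}

The identity $\frac12\UVU=\Var$ of \citet{zanger2025} is thus the extreme case of \eqref{eq:chain}.
Under a Gaussian prior, every departure from linearity breaks it, and always in the conservative
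direction. UVU also has a guarantee within a single network whose heads interact through shared
features.

\begin{crl}[A single model]\label{crl:heads}
In Protocol D, let a learner map $M+1$ label vectors to heads $u_0,\dots,u_M$, such that permuting the
label vectors permutes the heads in law. Let $p_0,\dots,p_M\sim\Pi$ be independent, give head $j$ the
labels $r_{g_j}-r_{p_j}$ with $g_0=Q$, and put $\epsilon_j=p_j+u_j-g_j$. For any measurable
$\psi:\FF\to\mathbb R$, the probability that $\psi(\epsilon_0)>\max_{j\ge1}\psi(\epsilon_j)$ is at most
\begin{enumerate}
\item[(a)] $1/(M+1)$, if $\Pi=\nu$ and $g_1,\dots,g_M$ are further independent draws from $\Pi$;
\item[(b)] $\Phi\bigl(\Phi^{-1}(1/(M+1))+\|Q\|_\HH\bigr)$, if $\Pi$ is centered Gaussian, $Q\in\HH$ is
fixed and $g_1=\dots=g_M=0$.
\end{enumerate}
\end{crl}

Here $\epsilon_0$ is the unknown true error and $\epsilon_1,\dots,\epsilon_M$ are observed. Taking
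$\psi=\|\cdot\|$ gives a confidence band over all states, actions and policies. Both corollaries are
proved in Appendix~\ref{app:uvu}.

Our last two statements mark the limits of these results. The first shows that the convex order in
Theorem~\ref{thm:rank} is the only constraint on ranks.

\begin{thm}[Converse]\label{thm:converse}
For every law $\mu$ that is dominated by the uniform law in convex order, there are a deterministic
problem with $\Pi=\nu$ and a sign-symmetric learner for which $F\sim\mu$. The bound \eqref{eq:range} is
attained for every $\lambda$ and $M$.
\end{thm}

The second shows that the restrictions of Protocol S cannot simply be dropped.

\begin{prp}\label{prp:fail}
For every $\gamma\in(0,1)$ there is a four-state stochastic MDP with $\Pi=\nu$ and $\|Q\|=1$ in which
the following hold.
\begin{enumerate}
\item[(a)] Without rounding, and with one transition per state, training to zero TD error gives
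$\Var=\UVU=0$ and $\Err=\gamma^2$ at the initial state.
\item[(b)] With rounding, suppose the learner either sees the successors or obtains two rounded
targets per transition. Then for suitable inputs some sign-symmetric learner has $\|\hat Q\|\to0$ in
probability as $N\to\infty$. The ensemble collapses onto a wrong function.
\end{enumerate}
\end{prp}

Both are proved in Appendix~\ref{app:sharp}. Part (a) applies to converged networks in the kernel
limit as well.

\section{Application to Exploration}\label{sec:explore}

Analyses of randomized value functions need each sample to be optimistic with constant probability.
For general function classes, \citet{ishfaq2021} obtain this from an anti-concentration assumption,
which they verify for linear classes. Theorem~\ref{thm:rank} supplies optimism for every learner.

Consider a fixed episodic MDP with horizon $H$, finitely many actions and rewards in $[0,1]$. Inputs
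are now pairs $x=(s,a)$. Let $J(\pi)$ be the expected return, $d_h^\pi$ the law of the step-$h$ input
under $\pi$, and $T_hv(x)=\E[R_h+v(s')\mid x]$. Estimating $T_hv$ is an instance of Protocol S with
discount $0$ and reward $R_h+v(s')$. We assume the following for all $h$ and all
$v:\mathcal S\to[0,H-h]$.
\begin{enumerate}
\item[(E1)] The bounded prior $\Pi$ masks $\delta_{T_hv}$ at level $\lambda$.
\item[(E2)] A member trained on $n$ independent transitions with inputs from any mixture $\mu$ of the
$d_h^\pi$ satisfies $\E\|\hat Q-T_hv\|_{L^2(\mu)}^2\le\eta^2$.
\item[(E3)] There is a probability measure $\mu_h^*$ with $d_h^\pi\le C\mu_h^*$ for all $\pi$.
\end{enumerate}
By Lemma~\ref{lem:mask}, (E1) holds with an absolute constant $\lambda$ for a scaled and truncated
Gaussian prior whenever the backups lie in a ball of its Hilbert space, a closure condition used by
\citet{yang2020}. Condition (E2) asks only for accuracy on the training distribution, and (E3) is
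coverability \citep{xie2023}.

Start from any policy $\pi_0$. In round $k=1,\dots,K$, set $\hat V_{H+1}=0$ and work backwards through
$h=H,\dots,1$. Train $M$ members to estimate $T_h\hat V_{h+1}$. Each uses the step-$h$ transitions of
$n$ fresh episodes, each played by a uniformly chosen policy among $\pi_0,\dots,\pi_{k-1}$. As in
\citet{ishfaq2021}, let $\hat Q_h$ be the pointwise maximum of the members, clipped to $[0,H-h+1]$. Put
$\hat V_h(s)=\max_a\hat Q_h(s,a)$ and let $\pi_k$ be greedy.

\begin{crl}\label{crl:explore}
Under (E1)--(E3), this procedure uses $KHMn$ episodes and satisfies
\[
  \frac1K\sum_{k=1}^K\E\bigl[J(\pi^*)-J(\pi_k)\bigr]
  \le H^2\Bigl(1-\frac\lambda2\Bigr)^M+\frac{2CH^2}{K}+H\eta\sqrt{2CM\log(K+1)} .
\]
\end{crl}

The proof is in Appendix~\ref{app:explore}. For accuracy $\varepsilon$, an ensemble of size
$O(\lambda^{-1}\log(H/\varepsilon))$ suffices. The network enters only through its regression error
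$\eta$.

\section{Related Work}

Randomized prior functions and their linear-Gaussian analysis are due to \citet{osband2018}. Kernel
analyses were given by \citet{he2020} and \citet{zanger2026} for regression, and by
\citet{ghasemipour2022} and \citet{zanger2025} for value learning. Planted rewards appear in
\citet{zanger2025} and \citet{wahab2026}. The closest result for nonlinear learners is that of
\citet{ciosek2020}, who show that the expected squared error in fitting a random prior network is at
least the posterior variance. The posterior variance is the error of an ideal estimator, so this does
not bound the error of the trained ensemble or say whether its members bracket the truth.
\citet{feng2021} construct confidence intervals for a policy value under a Hilbert space norm bound,
using a dedicated kernel Bellman loss. Our intervals come from the trained networks themselves and
allow non-Gaussian priors.

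Several of our tools come from elsewhere. The tournament count goes back to \citet{landau1953} and has
a continuum form due to \citet{thornblad2016}. It underlies the jackknife+ \citep{barber2021} and its
recent extensions \citep{bhattacharyya2026}. There the players are exchangeable data points and the
target is a new label. Here the players are value functions, and the query may lie arbitrarily far
from the data. Domination by the uniform law is known for posterior predictive $p$-values
\citep{meng1994}. The variance step is a projection argument in the style of \citet{hoeffding1948}
and \citet{dembo2001}. Bracketing a parameter by nearly median-unbiased estimates is the idea of the
HulC \citep{kuchibhotla2024}. Corollary~\ref{crl:heads} combines a Monte Carlo rank test with the
Gaussian shift bound used in randomized smoothing \citep{cohen2019}. Solving a problem after adding a
random instance with a known answer is the self-correction of \citet{blum1993}, and unbiased rounding
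is classical dithering \citep{gray1993}. To our knowledge, the mirror coupling and the resulting
guarantees for randomized priors are new.

\section{Limitations and Discussion}

For ensembles with randomized priors, validity depends on the prior and on what the learner is shown.
The learner determines how narrow the intervals are. A diverging learner gives intervals that are
valid and useless.

Several restrictions remain. The Bayesian guarantees average over worlds and need not hold
conditionally on the observed rewards. Masking is an assumption that the data cannot verify. It
concerns the law of $Q$ given the dynamics and inputs, and reward-dependent data collection changes
this law. Theorems~\ref{thm:rank} and~\ref{thm:spread} require separately trained members with
additive priors, so they do not cover finite networks that differ only in their initialization. They
concern policy evaluation, and control is handled only through the stagewise procedure of
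Section~\ref{sec:explore}. Protocol S adds variance and needs independent transitions.
Proposition~\ref{prp:fail} rules out unrestricted reuse of transitions for arbitrary learners, but
particular learners may tolerate it. We report no experiments, and the practical cost of rounding
remains to be measured.

\appendix

\section{Theoretical Results}

We use the following classical facts. The first three can be found in \citet{bogachev1998}.
\begin{enumerate}
\item[(F1)] \emph{Cameron--Martin.} Let $\Pi$ be centered Gaussian and $h\in\HH$. The shift $\Pi_h$ of
$\Pi$ by $h$ has density $\exp(\|h\|_\HH Z-\|h\|_\HH^2/2)$, with $Z$ standard normal under $\Pi$. Hence
their total variation distance is $2\Phi(\|h\|_\HH/2)-1$. By the Neyman--Pearson lemma, a randomized
test with rejection probability at most $\alpha$ under $\Pi$ has rejection probability at most
$\Phi(\Phi^{-1}(\alpha)+\|h\|_\HH)$ under $\Pi_h$.
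\item[(F2)] A nonnegative quadratic form on the dual of $\FF$ that is dominated by a Gaussian
covariance is itself a Gaussian covariance.
\item[(F3)] \emph{Mehler.} Let $Z,\tilde Z$ be i.i.d.\ centered Gaussian vectors. Let
$\sum_kh_k$ be the expansion of a square-integrable $h(Z-\tilde Z)$ into Hermite components of degree
$k$. Then $\E\bigl[\E[h(Z-\tilde Z)\mid Z]^2\bigr]=\sum_k2^{-k}\E h_k^2$.
\item[(F4)] If $X\cx U$ are integrable real variables, they can be coupled so that $\E[U\mid X]=X$
\citep{strassen1965}.
\end{enumerate}

\subsection{Sign Symmetry and Masking}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:symmetric}]
Let $S$ negate the weights and biases of the output layer, so that $u_{S\theta}=-u_\theta$. Let $\xi^*$
be the seed with initialization $S\theta_0$ and the same minibatches. This map preserves the law of the
seed. Suppose the labels are negated and the online and target parameters are multiplied by $S$. Then
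every TD error is negated, and so is the derivative of the even loss. The gradient of the network is
multiplied by $-S$, so the semi-gradient of the loss is multiplied by $S$. Each listed update rule
commutes with sign changes of coordinates. By induction the parameters are $S\theta_t$ at every step,
so the bootstrap functions and the output are negated.

For a general learner, add a uniform sign $\sigma$ to the seed and use $\sigma A(\sigma y,\xi)$ and
$\sigma B_t(\sigma b_{<t},\xi)$. The required map is $\sigma\mapsto-\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
In (a) take $\rho=\delta_0$. In (b) take the law of a sum of $m-m'$ terms. In (c) take the centered
Gaussian whose covariance is the difference, which exists by (F2).

For a fixed $Q$ and any prior, let $\mu$ and $\check\mu$ be the laws of $p-Q$ and $Q-p$. Their minimum
$\mu\wedge\check\mu$ is symmetric and has mass $\lambda=1-\mathrm{TV}(\mu,\check\mu)$. If $\lambda>0$, put
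$\rho=(\mu\wedge\check\mu)/\lambda$. Then $\Pi=\delta_Q*\mu\ge\lambda\,\delta_Q*\rho$. For a centered
Gaussian prior the two laws differ by the shift $2Q$, so (F1) gives $\lambda=2\Phi(-\|Q\|_\HH)$.
Truncation moves each of the two laws by at most $\Prob(\|p\|>G)$ in total variation.
\end{proof}

\subsection{The Mirror Coupling}\label{app:mirror}

\begin{proof}[Proof of Proposition~\ref{prp:mirror}]
Level $1$ means $\Pi=\nu*\rho$. Let $\tilde w$ be a copy of $w$, with value function $\tilde Q$ and data
$(x_t,\tilde R_t,\tilde x_t')_{t\le N}$. Draw $\Delta\sim\rho$, a seed $\xi$, and $V_1,\dots,V_N$
uniform on $[-1,1]$. All of these, and $w$, are independent. Put
\[
  p=\tilde Q+\Delta,\qquad \tilde p=Q-\Delta,\qquad g=Q-p=\tilde p-\tilde Q .
\]
Both $p$ and $\tilde p$ have law $\Pi$, and $w,p,\xi$ are independent. The map
\[
  \mathcal M:\ (w,\tilde w,\Delta,\xi,V)\longmapsto(\tilde w,w,-\Delta,\xi^*,-V)
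\]
preserves the joint law, exchanges $p$ and $\tilde p$, and negates $g$. It suffices to construct an $e$
that has the right joint law with $w$ and is negated by $\mathcal M$ almost surely.

\emph{Protocol D.} A member with prior function $p$ receives the labels $r_Q-r_p=r_g$. Its error is
$e=A(r_g,\xi)-g$. By sign symmetry, $\mathcal M$ negates $e$.

\emph{Protocol S.} For $\|f\|\le G'$, let $y_t(f)$ be as in \eqref{eq:target} and define
\[
  \tilde y_t(f)=\tilde R_t-r_{\tilde p}(x_t,\tilde x_t')+\gamma f(\tilde x_t'),\qquad
  m_t(g,f)=g(x_t)+\gamma P(f-g)(x_t).
\]
Hold both reward models, $\Delta$ and $f$ fixed. By \eqref{eq:bellman},
\begin{equation}\label{eq:means}
  \E_{R_t,x_t'}\bigl[y_t(f)\bigr]=m_t(g,f),\qquad
  \E_{\tilde R_t,\tilde x_t'}\bigl[\tilde y_t(-f)\bigr]=m_t(-g,-f)=-m_t(g,f).
\end{equation}
The targets $y_t(f)$ and $\tilde y_t(-f)$ are bounded by $Y$ in absolute value, and hence so is
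$m_t(g,f)$. Define recursively
\begin{equation}\label{eq:zeta}
  f_t=B_t(b_{<t},\xi),\qquad
  \zeta_t=y_t(f_t)-\tilde y_t(-f_t)-m_t(g,f_t),\qquad
  b_t=\operatorname{sign}(\zeta_t+cV_t),
\end{equation}
and let $e=A(b,\xi)-g$. The argument of the sign is almost surely nonzero.

We first check the law. Condition on $w$, $\Delta$, $\xi$, the reward model of $\tilde w$, and
$(\tilde R_i,\tilde x_i',V_i)_{i<t}$. This fixes $p$, $g$, $b_{<t}$ and $f_t$, while
$(\tilde R_t,\tilde x_t')$ and $V_t$ remain fresh. Since $|\zeta_t|\le3Y\le c$, averaging $b_t$ over $V_t$
gives $\zeta_t/c$. By \eqref{eq:means}, averaging further over $(\tilde R_t,\tilde x'_t)$ cancels the
last two terms of $\zeta_t$. The tower property gives
\[
  \E[b_t\mid w,p,\xi,b_{<t}]=y_t(f_t)/c .
\]
The law of a bit is determined by its mean. So, given $(w,p,\xi)$, the sequence $b$ has exactly the law
prescribed by Protocol S. As $e=p+A(b,\xi)-Q$, we conclude that $(w,e)\eqd(w,\hat Q-Q)$.

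We now check the symmetry, by induction on $t$. Suppose $\mathcal M$ negates $b_{<t}$. Then it negates
$f_t$. It also exchanges the maps $y_t$ and $\tilde y_t$, so it sends $\zeta_t$ to
\[
  \tilde y_t(-f_t)-y_t(f_t)-m_t(-g,-f_t)=-\zeta_t .
\]
It negates $V_t$ too, and therefore $b_t$. Hence it negates $b$, $A(b,\xi)$ and $e$.
\end{proof}

\subsection{Ranks}\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Write $\Pi=\lambda\Pi_0+(1-\lambda)\Pi_1$ with $\Pi_0=\nu*\rho$. Any almost sure bound under $\Pi$ also
holds under $\Pi_0$. Let $F_0,F_1\in[0,1]$ be defined like $F$, for the same learner and the priors
$\Pi_0,\Pi_1$. Then $F=\lambda F_0+(1-\lambda)F_1$, which gives the two-sided bound on $F$.

Apply Proposition~\ref{prp:mirror} to $\Pi_0$. With $\tau(s)=\mathbf 1_{s>0}+\frac12\mathbf 1_{s=0}$ we
have $F_0=\E[\tau(\ell(e))\mid w]$ and $\tau(s)+\tau(-s)=1$. The symmetry gives $\E F_0=\frac12$. For a
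set $S$ of worlds with probability $\beta$ it also gives
\[
  \E[F_0\mathbf 1_S(w)]\ \ge\ \E\bigl[\tau(\ell(e))\mathbf 1_S(w)\mathbf 1_S(\tilde w)\bigr]
  =\tfrac12\E\bigl[\mathbf 1_S(w)\mathbf 1_S(\tilde w)\bigr]=\tfrac12\beta^2 .
\]
Take $S=\{F_0\le t\}$ for $t\in[0,1]$. Then
\[
  0\le\E(t-F_0)_+\le t\beta-\tfrac12\beta^2\le\tfrac12t^2=\E(t-U)_+ .
\]
Every continuous convex function on $[0,1]$ is a uniform limit of affine functions plus nonnegative
combinations of the functions $(t-\cdot)_+$. Hence $F_0\cx U$. The same display gives $\beta\le2t$, so
$\Prob(F\le\alpha)\le\Prob(F_0\le\alpha/\lambda)\le2\alpha/\lambda$.

Given $w$, the members are i.i.d., and each lies strictly below the truth with probability at most
$1-F$. The left side of \eqref{eq:range} is therefore at most
\[
  \E(1-\lambda F_0)^M\le\int_0^1(1-\lambda t)^M\,dt=\frac{1-(1-\lambda)^{M+1}}{\lambda(M+1)} .
\]
In the two cases of the final claim the members are unconditionally independent. Each lies strictly
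below the fixed truth with probability at most $1-\E F\le1-\lambda/2$.
\end{proof}

\subsection{Spread and Error}\label{app:spread}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
At level $1$, take the mirror coupling and put $a(w)=\E[e\mid w]=\bar Q-Q$. The symmetry gives
$\E a(w)=0$ and $\E[e\mid\tilde w]=-a(\tilde w)$. Since the worlds are independent,
\[
  \E[e-a(w)\mid\tilde w]=-a(\tilde w).
\]
Now $e-a(w)\eqd\hat Q-\bar Q$ and $-a(\tilde w)\eqd Q-\bar Q$. The conditional Jensen inequality proves
the first claim. The same argument for the scalar $\ell(e)$ gives $\Err\le\Var$ at level $1$.

For $\lambda<1$, decompose $\Pi$ as in Appendix~\ref{app:rank}. Let $a_i$ and $v_i$ be the conditional
mean and variance of $\ell(\hat Q-Q)$ given $w$ under $\Pi_i$. We have just shown $\E a_0^2\le\E v_0$. By
the law of total variance,
\[
  \Var\ \ge\ \E\bigl[\lambda v_0+\lambda(1-\lambda)(a_1-a_0)^2\bigr]
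  \ \ge\ \E\bigl[\lambda a_0^2+\lambda(1-\lambda)(a_1-a_0)^2\bigr].
\]
The conditional mean under $\Pi$ is $a_0+(1-\lambda)(a_1-a_0)$. By Cauchy--Schwarz its square is at most
\[
  \Bigl(\frac1\lambda+\frac{1-\lambda}\lambda\Bigr)\bigl(\lambda a_0^2+\lambda(1-\lambda)(a_1-a_0)^2\bigr).
\]
Taking expectations completes the proof.
\end{proof}

\subsection{UVU Errors}\label{app:uvu}

\begin{proof}[Proof of Corollary~\ref{crl:uvu}]
Given the reward model and $p$, the law of a member's error depends only on $Q-p$. In Protocol D this
holds because the labels are $r_{Q-p}$. In Protocol S we average over the dataset. By \eqref{eq:means},
the bit $b_t$ then has conditional mean $m_t(Q-p,f_t)/c$ given the seed and the earlier bits, and this
determines the law of $(b,\xi)$. Planted rewards form a reward model with value function $g$, and
$g-p\eqd Q-p$. Hence $\epsilon\eqd\hat Q-Q$. The bias--variance decomposition gives $\UVU=\Err+\Var$, and
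\eqref{eq:chain} follows from $0\le\Err\le\Var$.

For the equality case, consider Protocol D and let
$Z(f)=\bigl((r_f(x_t,x_t'))_{t\le N},\ell(f)\bigr)\in\mathbb R^{N+1}$. If $\ell(u)$ is linear in the
labels, then $\ell(\hat Q-Q)=L(Q)-L(p)$ for a linear functional $L$. Both $\Err$ and $\Var$ then equal
the variance of $L(p)$.

Conversely, let $\Pi$ be centered Gaussian. Averaging $\ell(\hat Q-Q)$ over the seed gives a function
$h(Z(Q)-Z(p))$ of mean zero. By (F3) and Jensen's inequality,
\[
  \Err=\sum_{k\ge1}2^{-k}\E h_k^2\le\tfrac12\E h^2\le\tfrac12\UVU .
\]
Equality throughout forces $\ell(\hat Q-Q)=h=h_1$ almost surely. So $\ell(u)=h_1+\ell(Q-p)$ is a linear
function of the centered Gaussian vector $Z(Q-p)$. It is also a function of $(y,\xi)$, so it equals its
conditional expectation given $(y,\xi)$. That conditional expectation is linear in $y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:heads}]
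Put $d_j=g_j-p_j$. Head $j$ has labels $r_{d_j}$ and error $u_j-d_j$. If the $d_j$ are i.i.d., the errors
are exchangeable. At most one of them has the strictly largest score $\psi$, which proves (a). It also
proves (b) when $Q=0$. For general $Q$, the only change is that the law of $d_0$ is shifted by $Q$. The
event is a randomized test of $d_0$, so (F1) gives (b).
\end{proof}

\subsection{Sharpness and Counterexamples}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take three absorbing states $0,1,2$, with one transition observed at each of $1$ and $2$, and let
$\ell(f)=f(0)$. Let $Q=(0,\theta,\theta^2)$ and $p=(0,\tilde\theta,\tilde\theta^2)$, where
$\theta,\tilde\theta$ are independent and uniform on $[0,1]$. The labels are
$(1-\gamma)(\theta-\tilde\theta,\ \theta^2-\tilde\theta^2)$. When $\theta\ne\tilde\theta$ they determine the
ordered pair $(\theta,\tilde\theta)$, and negating them reverses the pair.

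Let $\varphi$ be the quantile function of $\mu$. Couple $X\sim\mu$ with $U$ as in (F4), and let
$h(\theta,\cdot)$ be the conditional quantile function of $U$ given $X=\varphi(\theta)$. For an independent
uniform $\xi_1$, the variable $h(\theta,\xi_1)$ is uniform and $\E[h(\theta,\xi_1)\mid\theta]=\varphi(\theta)$.
Let the seed be a pair $(\xi_1,\xi_2)$ of independent uniforms. The learner decodes the labels and sets
\[
  u(0)=h(\theta,\xi_1)-h(\tilde\theta,\xi_2).
\]
It returns zero at the other states, and everywhere if decoding fails. Exchanging $\xi_1$ and $\xi_2$
shows that it is sign-symmetric. Since $h(\tilde\theta,\xi_2)$ is uniform and independent of
$(\theta,\xi_1)$,
\[
  F=\Prob\bigl(h(\theta,\xi_1)>h(\tilde\theta,\xi_2)\mid\theta\bigr)=\E[h(\theta,\xi_1)\mid\theta]=\varphi(\theta)\sim\mu .
\]

For the second claim take one state, $A=0$, $\nu$ uniform on $[0,1]$ and
$\Pi=\lambda\nu+(1-\lambda)\delta_{-1}$. All members lie below $Q$ with probability
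$\E(1-\lambda(1-Q))^M$, which is the right side of \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:fail}]
State $s_0$ moves to $s_+$ or $s_-$ with equal probability and reward $0$. State $s_\pm$ pays $\pm\theta$
and moves to an absorbing state with reward $0$. Here $\theta$ is a uniform sign. Let $\chi(s_\pm)=\pm1$ and
$\chi=0$ elsewhere. Then $Q=\theta\chi$, and a prior draw is $p=\tilde\theta\chi$ with an independent uniform
sign $\tilde\theta$.

(a) With one transition per state, the sampled Bellman equations have a unique solution. All members
equal it, and on planted rewards the solution is the planted function. So $\Var=\UVU=0$. On the real
rewards the solution has value $\pm\gamma$ at $s_0$, whereas $Q(s_0)=0$.

(b) Let all $N$ inputs be $s_0$. The target for a bootstrap function $f$ is
$\gamma(\tilde\theta\chi+f)(x_t')$. If the successors are visible, use $f=0$ and set
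\[
  \hat\theta=\frac{c}{\gamma N}\sum_tb_t\,\chi(x_t').
\]
If two targets are allowed, let the seed be a uniform sign $\sigma$. Request bits $b_t$ and $b_t'$ for $f=0$
and $f=\sigma\chi$. Given $(\tilde\theta,\sigma)$, their product has mean
$\gamma^2(1+\sigma\tilde\theta)/c^2$. Set
\[
  \hat\theta=\sigma\Bigl(\frac{c^2}{\gamma^2N}\sum_tb_tb_t'-1\Bigr).
\]
In both cases $\hat\theta\to\tilde\theta$ in probability, and negating the bits and $\sigma$ negates
$\hat\theta$. The learner $u=-\hat\theta\chi$ is therefore sign-symmetric, and
$\hat Q=(\tilde\theta-\hat\theta)\chi\to0$.
\end{proof}

\subsection{Exploration}\label{app:explore}

\begin{proof}[Proof of Corollary~\ref{crl:explore}]
In round $k$ let $\delta_{k,h}=\hat Q_h-T_h\hat V_{h+1}$. Both terms lie in $[0,H-h+1]$, so
$|\delta_{k,h}|\le H$. Telescoping along $\pi_k$, which is greedy, and along $\pi^*$ gives
\[
  \E_{s_1}\hat V_1(s_1)-J(\pi_k)=\sum_h\int\delta_{k,h}\,\mathrm dd_h^{\pi_k},\qquad
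  \E_{s_1}\hat V_1(s_1)-J(\pi^*)\ge\sum_h\int\delta_{k,h}\,\mathrm dd_h^{\pi^*}.
\]
Therefore
\begin{equation}\label{eq:decomp}
  J(\pi^*)-J(\pi_k)\le\sum_h\int(-\delta_{k,h})_+\,\mathrm dd_h^{\pi^*}
  +\sum_h\int|\delta_{k,h}|\,\mathrm dd_h^{\pi_k}.
\end{equation}

Condition on everything that precedes stage $(k,h)$. The members of this stage are independent, and
$\delta_{k,h}(x)<0$ requires all of them to lie below $T_h\hat V_{h+1}(x)$. Apply Theorem~\ref{thm:rank} to
each member conditionally on its inputs. By (E1), this event has probability at most $(1-\lambda/2)^M$ for
every $x$. By Fubini's theorem, the first sum in \eqref{eq:decomp} has expectation at most
$H^2(1-\lambda/2)^M$.

For the second sum we use the potential argument of \citet{xie2023}. Fix $h$. Let $\kappa_i\in[0,C]$ be the
density of $d_h^{\pi_i}$ with respect to $\mu_h^*$, and let $S_k=\sum_{i=0}^{k-1}\kappa_i$. The training
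inputs of round $k$ have density $S_k/k$. Pointwise, $\delta_{k,h}^2$ is at most the sum of the members'
squared errors. So (E2) gives
\[
  \E\int\delta_{k,h}^2S_k\,\mathrm d\mu_h^*\le kM\eta^2 .
\]
Next, $t\le2\log(1+t)$ on $[0,1]$ and $S_{K+1}\le(K+1)C$. Hence, pointwise,
\[
  \sum_{k=1}^K\kappa_k\mathbf 1_{S_k<C}\le2C,\qquad
  \sum_{k=1}^K\frac{\kappa_k^2}{S_k}\mathbf 1_{S_k\ge C}
  \le2C\sum_{k=1}^K\mathbf 1_{S_k\ge C}\log\frac{S_{k+1}}{S_k}\le2C\log(K+1).
\]
Split each integral according to whether $S_k<C$. Use $|\delta_{k,h}|\le H$ on the first part and
Cauchy--Schwarz on the second:
\[
  \E\sum_{k=1}^K\int|\delta_{k,h}|\,\kappa_k\,\mathrm d\mu_h^*
  \le2CH+\sqrt{2C\log(K+1)}\,\sqrt{K^2M\eta^2}.
\]
Summing over $h$ and dividing by $K$ proves the claim.
\end{proof}

\end{document}
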